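# A Dyson singularity in three dimensions for chiral Gaussian matrices on Poisson points

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider chiral random matrices whose rows and columns are labeled by two independent Poisson processes of equal density in $d$ dimensions. The entries are independent complex Gaussians, with a variance that is log-Lipschitz and decays exponentially with distance. The averaged resolvent at imaginary energy is expressed exactly through a convex variational problem for one real field. For $d=3$, at every density and in the large-volume limit, the mean number of eigenvalues in $(0,E]$ per unit volume is of exact order $|\log E|^{-3}$ as $E\to0$. The singularity at zero energy is therefore stronger than every integrable power law. The method also gives the upper bound $C/|\log E|$ for $d=2$, a condensate diverging at least as a power for $d=4$, and an eigenvalue count of order $E$ for $d\ge5$.

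---

A generic chiral matrix with an $n_+\times n_-$ off-diagonal block has $|n_+-n_-|$ zero eigenvalues. Ivanov [1] traced their effect on the nearby spectrum to an abelian quotient $\mathrm{GL}(1)$ of the symmetry group: the supersymmetric weight transforms by a character whose degree is the imbalance. His ensembles have no spatial structure. In a gas of instantons and anti-instantons, or on a bipartite lattice with vacancies, every region has an imbalance of its own. The question is what these local imbalances do to the spectrum in infinite volume.

The three-dimensional case arises in high-temperature QCD. The Dirac spectrum there has a peak at zero [2], which has been argued to be singular [3]. Kovács [4] modeled it by a chiral matrix on two Poisson processes with exponentially decaying entries, and fitted the spectral density by $E^{-0.77}$.

In this paper I determine the order of the singularity for that model when each entry carries an independent complex Gaussian factor. The singularity is of the logarithmic type found by Dyson in one-dimensional chains [5], with a different exponent. Table 1 lists the results.

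**Table 1.** Behavior at small energy. $N$ is the integrated spectral density and $\Sigma$ is the condensate.

| $d$ | Result |
|---|---|
| 2 | $N(E)\le C/\log(1/E)$ |
| 3 | $N(E)\asymp 1/\log^3(1/E)$ |
| 4 | $\Sigma(\eta)\ge\eta^{-c}$, and $N(E)$ is below every power of $1/\log(1/E)$ |
| $\ge5$ | $N(E)\asymp E$ |

The exponent has a simple heuristic explanation. A region of size $r$ has an imbalance of order $r^{d/2}$. This imbalance acts as a charge for the $\mathrm{GL}(1)$ field and creates a potential of order $r^{2-d/2}$. At energy $E$ the potential cannot exceed $|\log E|$. For $d=3$ the imbalance therefore remains uncompensated beyond $r\sim|\log E|^2$, leaving $r^{-3/2}$ almost zero levels per unit volume.

Section 1 states the results, and Section 2 fixes notation. Sections 3 and 4 derive and analyze the variational problem. Sections 5–7 treat the individual dimensions. The last section returns to the abelian symmetry.

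## 1. Spectral density in the Poisson ensemble

Let $\mathbb T=(\mathbb R/L\mathbb Z)^d$ with $d\ge2$, and fix $\kappa\ge1$. Let $s$ be a positive even function on $\mathbb T$ such that
$$
\int s=1,\qquad |\log s(x)-\log s(y)|\le\kappa|x-y|,\qquad s(x)\le\kappa e^{-|x|/\kappa}. \tag{1}
$$
Let $\{x_a\}_{a\le n_+}$ and $\{y_j\}_{j\le n_-}$ be independent Poisson processes of intensity one. With independent standard complex Gaussians $g_{aj}$, put
$$
H=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad X_{aj}=g_{aj}\sqrt{s(x_a-y_j)}.
$$
Any common density of the two processes, and any variance proportional to $e^{-b|x|}$, can be brought to this form by rescaling lengths and energies.

Define
$$
N(E)=L^{-d}\,\mathbb E\,\#\{\text{eigenvalues of $H$ in }(0,E]\},\qquad
\Sigma(\eta)=L^{-d}\,\mathbb E\operatorname{Tr}\frac{\eta}{\eta^2+X^\dagger X},
$$
and set $M(\eta)=\eta\Sigma(\eta)$. Since $X$ almost surely has full rank,
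$$
M(\eta)=\int\frac{\eta^2\,dN(E)}{\eta^2+E^2}+L^{-d}\,\mathbb E(n_--n_+)_+. \tag{2}
$$
The last term comes from the exact zero levels and is $O(L^{-d/2})$. In particular,
$$
M(E^2)-E^2-O(L^{-d/2})\le N(E)\le2M(E). \tag{3}
$$

**Theorem 1.** *Assume (1). There are constants $c,C,E_0>0$, depending only on $d$ and $\kappa$, such that the following hold for $0<E\le E_0$ and $L\ge L_0(E)$.*

*(a) If $d=3$, then*
$$
c\,|\log E|^{-3}\le N(E)\le C\,|\log E|^{-3}.
$$

*(b) If $d=2$, then $N(E)\le C|\log E|^{-1}$.*

*(c) If $d=4$, then $\Sigma(E)\ge E^{-c}$. For each $k$, also $N(E)\le C_k|\log E|^{-k}$ when $L\ge L_0(E,k)$.*

*(d) If $d\ge5$, then $cE\le N(E)\le CE$.*

The proof rests on an identity valid in every finite volume.

**Theorem 2.** *Fix $\eta>0$ and the points $y_j$. Let $t_j$ be independent exponential variables of mean one, and put $\nu=\sum_jt_j\delta_{y_j}$. The equations*
$$
e^{-v}=\eta+s*(e^{-S}\nu),\qquad e^{S}=\eta+s*e^{v} \tag{4}
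$$
*have a unique real solution. Given $X$, let $\psi$ be a centered circular complex Gaussian vector with covariance $(\eta^2+X^\dagger X)^{-1}$. Then, after averaging over $X$,*
$$
\big(\eta|\psi_j|^2\big)_j\ \overset{\rm law}{=}\ \big(t_je^{-S(y_j)}\big)_j .
$$

With all $t_j=1$, equations (4) are the usual self-consistent approximation for Gram matrices [6]. The exponential weights make the approximation exact.

The earlier results that I know on these singularities for $d\ge2$ are numerical or field-theoretic.

- For $d=3$ the closest work is [4], whose amplitudes have no Gaussian factors. Part (a) excludes every law $E^{\alpha}$ with $\alpha>-1$ for the spectral density of the present ensemble.
- For $d=2$, Ostrovsky et al. [7] inserted the character of [1] at Poisson-distributed vacancies of a lattice. They predicted the density $E^{-1}|\log E|^{-3/2}$, that is, $N\sim|\log E|^{-1/2}$. By part (b), this law does not extend to the present ensemble.
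- For $d=4$, a power divergence is suggested by quenched chiral perturbation theory [8]. Sharan and Teper [9] observed one in instanton gases, but could not decide whether it survives at high density. In the present ensemble it does.

Several ingredients of the proof come from elsewhere. The Poisson average of a determinant in Section 3 appears in [10]. The change of variables there is the moment map familiar from random polynomial systems [11], and the resulting stochastic equation is of Parisi–Sourlas type [12]. Section 4 uses Nash's argument [13] and the combination of a small mass with a variance inequality from quantitative homogenization [14]. Comparing an imbalance with the cost of transporting it goes back to [15]. The special role of $d=4$ is known for surfaces in a random field [16].

## 2. Notation and Poisson calculus

Constants $c,C$ depend only on $d$, $\kappa$ and the exponents $p,\gamma$ where these occur. Every estimate is asserted for $L$ large enough in terms of the other parameters. From now on the points $y_j$ in $\nu$ are random, except in Section 3.

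I use two probability averages,
$$
\langle f\rangle=L^{-d}\,\mathbb E\int f\,dx,\qquad \langle f\rangle_\nu=L^{-d}\,\mathbb E\int f\,d\nu .
$$
Suppose that the values of a random $f>0$ at points within distance one have bounded ratio. Then $\int f\,d\nu\le C\int f(x)\,\nu(B(x,1))\,dx$, so
$$
\langle f\rangle_\nu\le C\langle f^2\rangle^{1/2}. \tag{5}
$$

A Poisson process $\Pi$ with finite intensity $\Lambda$ has the following standard properties [17].

- *Mecke's formula:* $\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb EF(z,\Pi+\delta_z)\,d\Lambda$. It may be iterated for sums over distinct points.
- *Change of intensity:* the Poisson law with intensity $\varrho\Lambda$ has density $e^{-\int(\varrho-1)d\Lambda}\prod_{z\in\Pi}\varrho(z)$. This density has second moment $\exp\int(\varrho-1)^2d\Lambda$.
- *Poincaré inequality:* $\operatorname{Var}F\le\mathbb E\int(F(\Pi+\delta_z)-F(\Pi))^2d\Lambda$.

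The pairs $(y_j,t_j)$ form a Poisson process with intensity $e^{-t}dy\,dt$. For deterministic $0\le f\le\frac12$, multiplying $\nu$ by $1+f$ is a change of intensity with $\int(\varrho-1)^2d\Lambda=\int f^2/(1-f^2)$. Hence, for $F\ge0$,
$$
\mathbb EF\big((1+f)\nu\big)\le e^{\int f^2}\,\|F(\nu)\|_2. \tag{6}
$$

Let $F(\nu)$ have finite moments and be smooth in the weights $t_j\ge0$, an atom of weight zero being equivalent to no atom. Write $\partial F(y_j)=\partial F/\partial t_j$. Put $W(t)=\log^2(e+1/t)$, and regard $W$ also as the function $y_j\mapsto W(t_j)$. All moments $\langle W^p\rangle_\nu$ are finite.

**Lemma 1.** *For $p=2,4,8,\dots$,*
$$
\|F-\mathbb EF\|_p\le C\,\Big\|\Big(\int W(\partial F)^2d\nu\Big)^{1/2}\Big\|_p .
$$

*Proof.* Let $g(t)=F(\nu+t\delta_y)-F(\nu)$ and $w(t)=tW(t)e^{-t/2}$. Since $\int_0^t1/w\le Ce^{t/2}$, the Cauchy–Schwarz inequality gives $g(t)^2\le Ce^{t/2}\int_0^twg'^2$. Therefore
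$$
\int_0^\infty g^2e^{-t}dt\le C\int_0^\infty tW(t)\,g'^2e^{-t}dt. \tag{7}
$$
The Poincaré inequality and Mecke's formula now give the case $p=2$.

For larger $p$, apply this case to $G^{p/2}$, where $G=F-\mathbb EF$. If $Y$ denotes the square root in the statement, we obtain
$$
\|G\|_p^p\le\|G\|_{p/2}^p+C\|G\|_p^{p-2}\|Y\|_p^2.
$$
Induction completes the proof. ∎

## 3. The exact average over the rows

This section proves Theorem 2. The rows $\xi$ of $X$ form a Poisson process in $\mathbb C^{n_-}$. Let $\Lambda$ be its intensity. The averaged density of $\psi$ is
$$
\pi^{-n_-}e^{-\eta^2|\psi|^2}\,\mathbb E\Big[\det\Big(\eta^2+\sum_\xi\xi^\dagger\xi\Big)\prod_\xi e^{-|\xi\psi|^2}\Big].
$$
The product changes the intensity to $\Lambda_\psi=e^{-|\xi\psi|^2}\Lambda$.

Expand the determinant in principal minors. By the Cauchy–Binet formula, a minor of order $k$ equals $1/k!$ times a sum of squared moduli of determinants over $k$ distinct rows. Mecke's formula turns this sum into an integral against $\Lambda_\psi^{\otimes k}$. By the integral form of Cauchy–Binet, the result is the same minor of $\int\xi^\dagger\xi\,d\Lambda_\psi$. The density is thus
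$$
\pi^{-n_-}\det\Big(\eta^2+\int\xi^\dagger\xi\,d\Lambda_\psi\Big)\exp\Big(-\eta^2|\psi|^2-\int(1-e^{-|\xi\psi|^2})\,d\Lambda\Big). \tag{8}
$$

Put $u_j=\log|\psi_j|^2$. For a row located at $x$, the variables $z_j=\xi_j\psi_j$ are independent Gaussians with variances $R_j=s(x-y_j)e^{u_j}$. With $R=\sum_jR_j$, Gaussian integration gives
$$
\mathbb E\,e^{-|\sum z_i|^2}=\frac1{1+R},\qquad
\mathbb E\,\bar z_jz_k\,e^{-|\sum z_i|^2}=\frac{R_j\delta_{jk}}{1+R}-\frac{R_jR_k}{(1+R)^2}.
$$
The second expression is $\partial_{u_j}\partial_{u_k}\log(1+R)$. Define
$$
\Phi(u)=\eta^2\sum_je^{u_j}+\int\log(1+R)\,dx.
$$
Integrating out the phases replaces $d^2\psi_j/\pi$ by $e^{u_j}du_j$, and (8) becomes
$$
\det\nabla^2\Phi(u)\,\exp\Big(-\sum_j\partial_j\Phi(u)\Big)\,du.
$$

The Hessian of $\Phi$ is positive definite, and $\Phi(u)-t\cdot u$ is coercive whenever all $t_j>0$. Hence $\nabla\Phi$ is a diffeomorphism onto the open positive orthant. It follows that the variables $t_j=\partial_j\Phi(u)$ are independent exponentials of mean one.

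Finally, put $e^{-v}=\eta(1+R)$ and $e^S=\eta+s*e^v$. The equation $t=\nabla\Phi(u)$ then reads $\eta e^{u_j}=t_je^{-S(y_j)}$, and its solutions correspond one-to-one to those of (4). ∎

## 4. The variational problem

Let $0<\eta\le1$ and $\Gamma=\log(1/\eta)$. For a continuous function $v$, put $S=\log(\eta+s*e^v)$ and
$$
J_\eta(v)=\int(\eta e^v-v)\,dx+\int S\,d\nu .
$$
The same formula defines $J_0$. For $0<\varepsilon\le1$, let $J_\eta^\varepsilon$ be obtained by replacing $S$ with $(e^{\varepsilon S}-1)/\varepsilon$. The value $\varepsilon=0$ will refer to $J_\eta$ itself. These functionals are convex in $v$ and increasing in $\eta$, and
$$
0\le J^\varepsilon_\eta-J_\eta\le\varepsilon\int S^2(1+e^{\varepsilon S})\,d\nu. \tag{9}
$$

With $\theta=1-\varepsilon$, the equation for the minimizer is
$$
e^{-v}=\eta+s*(e^{-U}\nu),\qquad U=\theta S. \tag{10}
$$
For $\varepsilon=0$ this is (4). In the supremum norm, the map $U\mapsto v$ is 1-Lipschitz, and it always gives $v\le\Gamma$. On such $v$, the map $v\mapsto S$ has Lipschitz constant at most $(1+\eta^2)^{-1}$. So (10) has a unique solution, smooth in the weights $t_j\ge0$. By (1),
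$$
v\text{ and }S\text{ are }\kappa\text{-Lipschitz},\qquad -\Gamma\le S\le\Gamma+1,\qquad S\ge v-C. \tag{11}
$$

The solution describes a partial transport between rows and columns. Put
$$
D=e^{\varepsilon S},\qquad q_y(x)=s(x-y)e^{v(x)-S(y)},
$$
$$
\pi(dx,dy)=s(x-y)e^{v(x)-U(y)}dx\,\nu(dy),\qquad m_+=\eta e^vdx,\qquad m_-=\eta e^{-U}\nu .
$$
The marginals $\pi^{\rm row}$ and $\pi^{\rm col}$ of $\pi$ satisfy
$$
\pi^{\rm row}+m_+=dx,\qquad \pi^{\rm col}+m_-=D\nu. \tag{12}
$$
For $\varepsilon=0$, Theorem 2 and (12) give
$$
\Sigma=\langle e^{-S}\rangle_\nu=\langle e^v\rangle. \tag{13}
$$
Thus $M$ is the mean density of untransported mass of either kind. Again for $\varepsilon=0$, the inequality $J_\eta(v)\le J_\eta(0)$ and then Jensen's inequality give
$$
\langle S\rangle_\nu\le\langle v\rangle+2\eta,\qquad\Sigma\ge e^{-\eta}. \tag{14}
$$

**Lemma 2.** *Let $(v,U)$ and $(v',U')$ satisfy the first equation of (10), with the same $\eta$ and $\nu$. Put $\mu=\pi^{\rm col}+m_-$, and define $\mu'$ likewise. For nondecreasing $\varphi$ with $\varphi(0)=0$,*
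$$
\int\varphi(U-U')\,d(\mu'-\mu)\ge\iint\big[\varphi(v-v')(x)-\varphi(U-U')(y)\big]\,d(\pi-\pi')\ge0 .
$$

*Proof.* By the marginal identities, the first expression minus the second equals
$$
\int\varphi(v-v')\,d(m_+-m_+')-\int\varphi(U-U')\,d(m_--m_-')\ge0.
$$
The second expression is nonnegative because $\log(d\pi/d\pi')=(v-v')(x)-(U-U')(y)$. ∎

Now define
$$
Qf(y)=\int q_yf\,dx,\qquad Pg(x)=\int q_y(x)g(y)D(y)\,\nu(dy),\qquad K=PQ.
$$
The operators $P$ and $Q$ are sub-Markov, and they are adjoint with respect to $dx$ and $D\nu$. Put $h_n(x,y)=(K^nq_y)(x)$. Differentiating (10) in the weight at $y$ gives $-\partial v=D(y)q_y-\theta K\partial v$, so
$$
-\partial v(x)(y)=D(y)\sum_{n\ge0}\theta^nh_n(x,y). \tag{15}
$$
In particular, $v$ and $S$ decrease when any weight increases.

The next estimate holds for every configuration, however irregular.

**Lemma 3.** *For $L\ge L_0(\eta)$, all $\nu$ and all $\varepsilon\in[0,1]$, one has $h_n(x,y)\le C(n+1)^{-d/2}$.*

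*Proof.* The function $\log q_y$ is $2\kappa$-Lipschitz and $\int q_y\le1$, so $q_y\le C$. The symmetric kernel $K(x,\cdot)$ is then also bounded by $C$ and has integral at most one.

Regard $Pg(x)$ as an expectation of $g$, placing the missing mass $\eta e^{v(x)}$ at an extra point where $g=0$. Then $\nabla Pg(x)$ is the covariance of $g(y)$ with $\nabla\log s(x-y)$, the latter also set to zero at the extra point. Hence
$$
|\nabla Pg|^2\le\kappa^2\big(P(g^2)-(Pg)^2\big)
$$
almost everywhere. Taking $g=Qf$ and integrating gives
$$
\|\nabla Kf\|_2^2\le\kappa^2\big(\|f\|_2^2-\|Kf\|_2^2\big).
$$

Let $f$ be $q_y$ or $K(x,\cdot)$, and put $a_n=\|K^nf\|_2^2\le C$. Averaging over cubes of side $r\le L$ gives $\|g\|_2^2\le Cr^2\|\nabla g\|_2^2+Cr^{-d}\|g\|_1^2$. Thus
$$
a_{n+1}\le Cr^2(a_n-a_{n+1})+Cr^{-d}.
$$
While $a_{n+1}\ge2CL^{-d}$, choose $r$ so that the last term equals $a_{n+1}/2$. This gives $a_n-a_{n+1}\ge ca_{n+1}^{1+2/d}$, so $a_n^{-2/d}$ grows by at least a constant at each step. Consequently $a_n\le C((n+1)^{-d/2}+L^{-d})$.

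Since $h_{i+j+1}(x,y)$ is the scalar product of $K^iK(x,\cdot)$ and $K^jq_y$, the lemma follows for $n\le L^2$. For $n>L^2$, use $h_n\le C(1+\eta^2)^{-n}$. ∎

Put $\gamma=2$ for $d=2$ and $\gamma=4$ for $d=3$. For $d=4$, let $\gamma\ge4$ be any fixed integer.

**Lemma 4.** *Let $2\le d\le4$, $0<\varepsilon\le1$ and $\sigma=\varepsilon^{-1/\gamma}$. If $\eta$ is small enough in terms of $\varepsilon$, then for every $p\ge1$*
$$
\langle D^p+D^{-p}\rangle_\nu\le C,\qquad\langle|v|^p\rangle+\langle|S|^p\rangle_\nu\le C\sigma^p .
$$
*For $\varepsilon=1$, also $\langle e^{p|v|}\rangle\le C$.*

*Proof. Step 1: moments of $D$.* For $\varepsilon=1$ we have $U=0$ and $e^{-v}=\eta+s*\nu$. The positive moments of $s*\nu$ are bounded.

For $r\le L/2$, we have $s*\nu(x)\ge ce^{-\kappa r}$ unless $\nu(B(x,r))<1$. The latter event has probability at most $e^{1-|B(x,r)|/2}$. If it occurs for $r=L/2$, use $v\le\Gamma$. Since $d\ge2$, these bounds give $\langle e^{p|v|}\rangle\le C$. The moments of $D=\eta+s*e^v$ follow from (5) and (11).

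For $\varepsilon<1$, use the solution just considered as the primed pair in Lemma 2. Choose $\varphi$ so that $\varphi(U)=\Psi'(D)$, where $\Psi(z)=z^p+z^{-p}$. Then $\int\Psi'(D)(D'-D)\,d\nu\ge0$. By convexity, $\int\Psi(D)\,d\nu\le\int\Psi(D')\,d\nu$.

*Step 2: fluctuations.* By (15) and Lemma 3,
$$
\Big(\int W(\partial v(x))^2d\nu\Big)^{1/2}\le C\sum_n\theta^n(n+1)^{-d/4}\big(K^nP(WD)(x)\big)^{1/2}.
$$
Jensen's inequality gives $\langle(K^nP(WD))^p\rangle\le\langle W^pD^{p+1}\rangle_\nu\le C$. Also $\sum_n\theta^n(n+1)^{-d/4}\le C\sigma$. Writing $\bar v=\langle v\rangle$, Lemma 1 and translation invariance yield
$$
\langle|v-\bar v|^p\rangle\le C\sigma^p. \tag{16}
$$

*Step 3: the mean.* By (12),
$$
\langle D\rangle_\nu-1=\langle\eta e^{-U}\rangle_\nu-\langle\eta e^v\rangle.
$$
Since $\eta e^{-S}\le1$, we have $\eta e^{-U}\le D(\eta e^{-S})^\varepsilon=\eta^\varepsilon$. For small $\eta$ it follows that $\langle D\rangle_\nu\le1+\varepsilon$, and hence $\langle S\rangle_\nu\le1$. Now (5), (11) and (16) give $\bar v\le C\sigma$.

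For the other direction, let $q_*=\eta e^{-S(y)}=1-\int q_y$. We have
$$
S(y)=v(x)+\log\frac{s(x-y)}{q_y(x)}=-\Gamma+\log\frac1{q_*}.
$$
Average these identities with the weights $q_y(x)dx$ and $q_*$. Jensen's inequality gives
$$
S\le Qv-\Gamma q_*+\log2. \tag{17}
$$

Suppose $\bar v<0$. Then $\langle\eta e^v\rangle\le\sqrt\eta+C\sigma^2/\Gamma^2$ by (16), so $\langle D\rangle_\nu\ge1-\varepsilon/2$ for small $\eta$. Put
$$
R=\min(-\bar v,\Gamma),\qquad Z=\log2+Q\big((v-\bar v)_+\big).
$$
Then $S\le Z-R$ by (17), and $\langle DZ\rangle_\nu\le C\sigma$ by (16). Jensen's inequality with the weight $D$ gives
$$
e^{-\varepsilon R}\ge\langle De^{-\varepsilon Z}\rangle_\nu\ge(1-\varepsilon/2)e^{-C\varepsilon\sigma}.
$$
Thus $R\le C\sigma$, which for small $\eta$ means $\bar v\ge-C\sigma$.

This proves the bound for $v$. The bound for $S$ follows from $v-C\le S\le Q(v_+)+\log2$, together with (5) and
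$$
\langle(Q(v_+))^p\rangle_\nu^2\le\langle v_+^{2p}\rangle\langle D^{-1}\rangle_\nu.\qquad∎
$$

## 5. Dimensions two and three

From now on $v,S,\pi,m_\pm$ refer to the problem with $\varepsilon=0$. In this section and the next, $\Gamma$ is large. A bar over $J$ denotes its expectation divided by $L^d$. The upper bounds below are proved for $d=4$ as well.

### The upper bound

The main step is to construct an almost minimizing function of controlled size.

**Lemma 5.** *Let $1\le r=2^n\le\Gamma$, with $r\ge\Gamma/24$ if $d=2$. There are random continuous functions $w$ and $v_0$ such that*
$$
|w-v_0|\le3r,\qquad\bar J_0(w)\le\bar J_\eta(v)+Cr^{2-\gamma}.
$$
*The function $v_0$ is $\kappa$-Lipschitz and satisfies $\langle e^{p|v_0|}\rangle\le C$.*

*Proof.* Let $n_*$ be the largest integer with $2^{n_*}\le\Gamma$, and put $\varepsilon_k=2^{-\gamma k}$ for $0\le k\le n_*$. Choose $\eta'\le\eta$ so small that Lemma 4 applies to all these values. Write $J=J_{\eta'}$. Let $v_k$ minimize $J^{\varepsilon_k}$, and put $e_k=\bar J^{\varepsilon_k}(v_k)$.

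Use $v$ as a trial function at level $n_*$, and $v_{k+1}$ at level $k$. By (9), (11) and Lemma 4,
$$
e_{n_*}\le\bar J_\eta(v)+C2^{(2-\gamma)n_*},\qquad e_k\le e_{k+1}+C2^{(2-\gamma)k}.
$$
The errors form a geometric series if $\gamma>2$, and there are boundedly many of them if $d=2$. Hence
$$
\bar J(v_n)\le\bar J_\eta(v)+Cr^{2-\gamma}. \tag{18}
$$

The function $v_n$ is typically of size $r$, but its large values must be removed. The gradient of $J$ at $v_k$ is $G_k=P(D^{-1}-1)$, with $P$ and $D$ taken at level $k$. Since $|D-1|\le\varepsilon_k|S|(1+D)$, Lemma 4 gives
$$
\langle G_k^2\rangle^{1/2}\le C2^{(1-\gamma)k}. \tag{19}
$$

For a continuous function $f$ and a constant $b\ge0$, let $\hat f$ be the pointwise truncation of $f$ to $[v_k-b,v_k+b]$. I claim that
$$
J(\hat f)\le J(f)+\int|G_k|\,(|f-v_k|-b)_+\,dx. \tag{20}
$$
Concavity of the logarithm gives $J(f\wedge u)+J(f\vee u)\le J(f)+J(u)$. Moreover, the gradient of $J$ increases pointwise when a positive constant is added to its argument. For $u=v_k+b$, convexity therefore yields
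$$
J(f\wedge u)-J(f)\le J(u)-J(f\vee u)\le-\int G_k(f-u)_+\,dx .
$$
The lower truncation is treated symmetrically. This proves (20).

Start with $w_n=v_n$ and $b_n=0$. For $k=n-1,\dots,0$, put
$$
\Delta_k=r(3/4)^{n-k},\qquad b_k=b_{k+1}+\Delta_k,
$$
and let $w_k$ be $w_{k+1}$ truncated to $[v_k-b_k,v_k+b_k]$. The amount removed is at most
$$
(|v_{k+1}-v_k|-\Delta_k)_+\le|v_{k+1}-v_k|^{1+2\gamma}\Delta_k^{-2\gamma}.
$$
By (19), (20) and Lemma 4, this step increases $\bar J$ by at most
$$
C2^{(2-\gamma)k}(2/3)^{2\gamma(n-k)}\le Cr^{2-\gamma}4^{-(n-k)}.
$$
Sum these errors and use (18). Since $b_0\le3r$ and $J_0\le J$, the function $w=w_0$ has the required properties. ∎

The functional $J$ is jointly convex in its argument, in $\log\eta$ and in $\log s$. Let $\tilde\eta\ge\eta$ and $\tilde s\ge s$, where $\tilde s$ need not be normalized, and let $\tilde J$ be the corresponding functional. The tangent plane at the minimizer gives
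$$
\tilde J(w)\ge J_\eta(v)+\log\frac{\tilde\eta}{\eta}\,(m_++m_-)(\mathbb T)+\iint\log\frac{\tilde s}{s}\,d\pi. \tag{21}
$$
On the other hand, $\log(1+z)\le z$ gives
$$
\tilde J(w)\le J_0(w)+\tilde\eta\int e^wdx+\int\frac{\tilde\eta+(\tilde s-s)*e^w}{s*e^w}\,d\nu.
$$
For the function $w$ of Lemma 5, inequality (5) and Hölder's inequality bound the mean of the right side, per unit volume, by
$$
\bar J_\eta(v)+C\big(r^{2-\gamma}+\tilde\eta e^{3r}+e^{6r}\|\tilde s-s\|_1\big). \tag{22}
$$

Take $\tilde s=s$, $\tilde\eta=\sqrt\eta$ and $\Gamma/24<r\le\Gamma/12$. Comparing (21) with (22) gives
$$
M(\eta)\le C\Gamma^{1-\gamma}.
$$
By (3), this proves the upper bounds in parts (a), (b) and (c) of Theorem 1.

### The length of the transport

Let $d=3$ or $4$. Take $\tilde\eta=\eta$, $r\le\Gamma/12$ and $\tilde s(z)=s(z)\exp(r\mathbf 1_{|z|>ar})$, where $a$ is a large constant. Now (21) and (22) give
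$$
L^{-d}\,\mathbb E\,\pi(|x-y|>ar)\le Cr^{-3}.
$$
Distances beyond a large multiple of $\Gamma$ are controlled by the deterministic bound
$$
\pi\le\eta^{-2}s(x-y)\,dx\,\nu(dy). \tag{23}
$$
Summing over dyadic $r$, we obtain, uniformly in small $\eta$,
$$
L^{-d}\,\mathbb E\iint|x-y|^2d\pi\le C. \tag{24}
$$

### The lower bound

Add a small excess of column weight in a ball $B=B(x_0,r)$:
$$
\zeta(x)=(1-|x-x_0|/r)_+,\qquad\nu'=(1+\delta\zeta)\nu,\qquad0<\delta\le\tfrac12.
$$
Primes denote the solution of (4) for $\nu'$. Lemma 2 applies with $U=S$, $U'=S'-\log(1+\delta\zeta)$ and $\varphi(z)=z$. Together with (11), it gives
$$
\iint\log\frac{d\pi}{d\pi'}\,d(\pi-\pi')\le I:=\delta\int\zeta\,(U-U')\,d\nu\le C\Gamma\delta\,\nu(B). \tag{25}
$$

Put $m=m_++m_-$ and $\mathcal E=\iint(\zeta(x)-\zeta(y))^2d\pi$. By (12),
$$
\delta\int\zeta^2d\nu\le\iint(\zeta(y)-\zeta(x))\,d(\pi'-\pi)+m(B)+m'(B).
$$
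Apply Cauchy–Schwarz and the inequality $(z-z')^2/(z+z')\le(z-z')\log(z/z')$. The result is
$$
\delta\int\zeta^2d\nu\le\sqrt{I(\mathcal E+\mathcal E')}+m(B)+m'(B). \tag{26}
$$

Now let $d=3$ and $\delta=r^{-3/2}$, with $r$ large. By (6), every event $\mathcal A$ satisfies
$$
\mathbb P(\nu'\in\mathcal A)\le C\,\mathbb P(\nu\in\mathcal A)^{1/2}.
$$
Translation invariance and (24) give $\mathbb E\,\mathcal E\le Cr$, while $\mathbb E\,m(B)=2M|B|$. By Markov's and Chebyshev's inequalities, each of the following therefore has probability at least $9/10$, for suitable constants:
$$
cr^3\le\int\zeta^2d\nu\le\nu(B)\le Cr^3,\qquad\mathcal E+\mathcal E'\le Cr,\qquad m(B)+m'(B)\le CMr^3.
$$
On their intersection, (25) and (26) give
$$
cr^{3/2}\le C\Gamma^{1/2}r^{5/4}+CMr^3.
$$
Choose $r$ to be a large constant times $\Gamma^2$. The first term on the right is then at most half of the left side, so
$$
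M(\eta)\ge c\,\Gamma^{-3}.
$$
By (3), part (a) is proved. ∎

## 6. Dimension four

For $d=4$, a perturbation of bounded probabilistic cost shifts $S$ by a constant, whatever its radius. I apply one such perturbation at each of $n\asymp\Gamma$ scales.

We may assume $M\le\sqrt\eta$, since otherwise $\Sigma\ge\eta^{-1/2}$. Put $\ell=\eta^{-1/100}$. Let $k_0\le k\le k_1$ be the $n$ integers for which $r_k=4^k$ lies in $[\sqrt\ell,\ell]$.

Choose random centers independently of $\nu$. Start with $z_{k_1}=0$, and let the steps $z_{k-1}-z_k$ be independent and uniform in $B(0,4r_k)$. Put $B_*=B(z_{k_0-1},1)$. Let $\zeta_k$ be the function $\zeta$ for the ball $B_k=B(z_k,r_k)$. For a small constant $\tau$, define
$$
\nu_{k_1+1}=\nu,\qquad\nu_k=(1+\tau r_k^{-2}\zeta_k)\,\nu_{k+1}.
$$
Write $S_k$ and $\pi_k$ for the solution at $\nu_k$, and $I_k$ for the quantity (25) at step $k$. Then $\nu\le\nu_k\le2\nu$ and $\mathbb EI_k\le C\Gamma r_k^2$.

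Each accumulated perturbation $f$ satisfies $\int f^2\le C\tau^2\sum_{i\le k}r_i^2/r_k^2\le C\tau^2n$. The factor in (6) is therefore at most $e^{C\tau^2n}\le\ell$.

First consider the last two terms of (26). Since $m(B)\le|B|+\nu(B)$, interpolation between $L^1$ and $L^4$ gives $\|m(B_k)\|_2\le Cr_k^4M^{1/3}$. By (6), these terms have mean at most $C\ell^5\eta^{1/6}\le C$ at every step.

Next I show that $\mathbb E(\mathcal E+\mathcal E')\le Cr_k^2$ at step $k$. By (23), pairs with $|x-y|>a\Gamma$ contribute at most $C$ in mean if $a$ is large. On the remaining pairs, $|\zeta_k(x)-\zeta_k(y)|\le\chi/r_k$, where
$$
\chi=|x-y|\,\mathbf 1\{|x-z_k|\le2r_k,\ |x-y|\le a\Gamma\}.
$$
Identify each $\pi_i$ with its density against $dx\,\nu(dy)$, and take $L^2$ norms with respect to this measure and the expectation. By (24), $\|\chi\sqrt\pi\|\le Cr_k^2$.

Let $i\ge k$. Given $\nu$ and $z_i,\dots,z_{k_1}$, a fixed point lies within $2r_k$ of $z_k$ with probability at most $C(r_k/r_i)^4$. Since $(\sqrt z-\sqrt{z'})^2\le(z-z')\log(z/z')$, inequality (25) gives
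$$
\|\chi(\sqrt{\pi_i}-\sqrt{\pi_{i+1}})\|^2\le C\Gamma^2(r_k/r_i)^4\,\mathbb EI_i\le C\Gamma^3r_k^4r_i^{-2}.
$$
The sum of these norms is at most $Cr_k^2$. Hence $\|\chi\sqrt{\pi_i}\|\le Cr_k^2$ for $i=k$ and $i=k+1$, which proves the claim.

Taking expectations in (26) now gives $\mathbb EI_k\ge c\tau^2r_k^2$. The term $\log(1+\tau r_k^{-2}\zeta_k)$ contributes at most $C\tau^2$ to $\mathbb EI_k$, and $S_{k+1}\ge S_k$ everywhere by (15). Therefore
$$
\mathbb E\int_{B_k}(S_{k+1}-S_k)\,d\nu\ge c\tau r_k^4.
$$

The steps after $z_{k-1}$ have total length at most $4r_k/3$. Thus each point of $B_k$ belongs to $B_*$ with conditional probability at least $cr_k^{-4}$. Summing over $k$ gives
$$
[S-S_{k_0}]\ge c\tau n,\qquad\text{where }[g]=|B_*|^{-1}\,\mathbb E\int_{B_*}g\,d\nu .
$$
The bracket is a probability average. By (13) and (14), $[S]=\langle S\rangle_\nu\le\log\Sigma+2$. Jensen's inequality, (6) and Hölder's inequality then give
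$$
e^{(c\tau n-2)/3}\,\Sigma^{-1/3}\le[e^{-S_{k_0}/3}]\le Ce^{C\tau^2n}\Big\|\int_{B_*}e^{-S/3}d\nu\Big\|_2\le Ce^{C\tau^2n}\,\Sigma^{1/3}.
$$
For small $\tau$ this implies $\Sigma\ge\eta^{-c}$, completing part (c). ∎

## 7. Dimensions five and higher

For $d\ge5$ the series $\sum n^{-d/4}$ converges, so no auxiliary $\varepsilon$ is needed. To bound (13) we need exponential moments of $v$, and for this the weight $W$ must be removed from Lemma 1.

Consider the measure $\nu+t\delta_y$, with dots denoting derivatives in $t$. Put $h=-\dot v$ and $g=Qh$. Then $h=q_y+Pg=(1-K)^{-1}q_y$, and $0<h\le C$ by Lemma 3. Differentiating once more gives
$$
\dot h=P(g^2+\dot g)+2g(y)q_y-h^2,\qquad\dot g=Q\dot h-Q(h^2)+g^2 .
$$
Since $P(g^2)\ge(Pg)^2=(h-q_y)^2$, we find
$$
(1-K)\dot h\ge(1-K)(h^2)-4hq_y.
$$
The operator $(1-K)^{-1}$ preserves positivity, so
$$
\dot h\ge-4\|h\|_\infty h\ge-Ch. \tag{27}
$$

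Let $F$ be the average of $v$ over $B(0,r)$, and let $0<|\lambda|\le2$. By (27), the function $u(t)=|\partial_te^{\lambda F/2}|$ satisfies $u(t)\le Cu(t+1)$. On the right side of (7), the integral over $[0,1]$ is therefore bounded by a constant times the integral over $[1,2]$. Thus $W$ may be replaced by 1 for the functional $e^{\lambda F/2}$.

The average of $h_n(\cdot,y)$ over $B(0,r)$ is at most $C(n+r^2)^{-d/2}$, and its integral against $\nu(dy)$ is at most one. By (15),
$$
\Big(\int(\partial F)^2d\nu\Big)^{1/2}\le C\sum_n(n+r^2)^{-d/4}\le Cr^{2-d/2}.
$$
We may therefore fix $r$ so large that $\operatorname{Var}e^{\lambda F/2}\le\frac{\lambda^2}8\,\mathbb Ee^{\lambda F}$. For $Z(\lambda)=\mathbb Ee^{\lambda(F-\mathbb EF)}$, this says
$$
Z(\lambda)\le(1-\lambda^2/8)^{-1}Z(\lambda/2)^2 .
$$
Since $Z(\lambda/2^k)^{2^k}\to1$, the standard iteration gives $Z(\pm2)\le C$. As $|v(0)-F|\le\kappa r$, we obtain $\langle e^{2|v-\bar v|}\rangle\le C$, where $\bar v=\langle v\rangle$.

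The two expressions in (13), together with (5) and (11), now give
$$
\Sigma\le Ce^{\bar v},\qquad\Sigma\le Ce^{-\bar v}.
$$
Hence $\Sigma\le C$, and $N(E)\le CE$ by (3). The threshold $L_0$ in Lemma 3 decreases with $\eta$, so this bound holds simultaneously at all larger energies.

For the lower bound, take $\eta=E/a$. By (2), (14) and the upper bound,
$$
\eta e^{-\eta}\le N(E)+C\eta^2/E+O(L^{-d/2}).
$$
A large constant $a$ gives $N(E)\ge cE$, completing part (d). ∎

## 8. Local imbalance and the abelian symmetry

At zero energy, a constant shift of the field changes the functional by
$$
J_0(v+b)-J_0(v)=b\,\big(\nu(\mathbb T)-L^d\big).
$$
The coefficient has mean zero and variance $2L^d$, exactly as $n_--n_+$ does. This is the counterpart of the $\mathrm{GL}(1)$ character in [1]. In an extended system the shift may vary in space, and it couples to the local imbalance $\nu-dx$. Theorem 2 shows that this one field determines the averaged spectral density exactly. Theorem 1 shows that, among dimensions $d\ge3$, the condensate stays bounded precisely when $d\ge5$.

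The results have three limitations. First, they concern the integrated density and the condensate. They suggest the pointwise density $E^{-1}|\log E|^{-4}$ for $d=3$, but do not prove it. Second, the bounds for $d=2$ and $d=4$ do not determine the exact order of the singularity. Third, Section 3 uses complex Gaussian amplitudes. The orthogonal and symplectic classes, including the deterministic amplitudes of [4], are therefore not covered, although the heuristic counting that gives the exponent 3 does not distinguish between the classes.
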